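# Reordering Memories Gives Exponential Dynamic Energy Networks Near-Maximal Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A static associative memory stores a set, whereas a sequence memory stores a set together with an order. We ask how much of the capacity of the Exponential Dynamic Energy Network (EDEN) depends on that order, and find that almost all of it does. Fix the ratio $r\in[3/4,1)$ of self- to cross-interaction, and let the gain and the timescale ratio grow at least logarithmically in the number $N$ of feature neurons. Stored in random order, $1.021^N$ random memories are already too many to replay. We prove that a random set of any size up to $2^N/\mathrm{poly}(N)$ can nevertheless be ordered so that the unmodified network replays every memory, indefinitely. This is optimal up to the polynomial factor. We also show that all $2^N$ patterns are replayed in Gray code order. The results concern the full differential equations and assume neither orthogonal memories nor Markovian transitions.

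## 1 Introduction

Energy-based networks recall a memory by descending to a minimum [2]. Sharper interactions raise their capacity [3, 5], and exponential interactions keep up to about $2^{N/2}$ independent binary patterns simultaneously stable [4]. Delayed asymmetric synapses make a network move from one memory to the next [6, 7]. Karuvally, Lertsaroj, Sejnowski and Siegelmann combined the two mechanisms in EDEN [1]. They estimated the single-bit error at one transition from a fixed point of the energy, and suggested that the network approaches the limit of $2^N$ memories.

Capacity is normally computed with the memories in the order in which they were drawn. In a clocked network with a sufficiently sharp softmax this is harmless, since each update is a table lookup and any order of distinct patterns works. EDEN has no clock. It leaves a memory when a slow trace of its own activity has moved far enough, and that trace depends on the route taken so far. So the order may matter. If the memories are given but we may choose their order, how many can EDEN replay?

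We show the following.

1. Replay halts at any step that is too long compared with the previous one. This rules out random orders at a very small exponential load.
2. A condition on Hamming distances guarantees replay. Gray codes satisfy it.
3. Almost every set of at most $2^N/\mathrm{poly}(N)$ patterns has an order that satisfies the condition. No pattern is changed, added or discarded.

The third statement is the main result.

Earlier capacity calculations for dense sequence memories treat clocked networks with a prescribed order [8, 9]. Betteti and coauthors analyze self-timed transitions rigorously for orthogonal memories [10, 11], and list softmax activations as an open direction [11]. Muscinelli, Gerstner and Brea obtain an orbit of length $2^N$ [12], and Kumar et al. obtain many long robust cycles [13], but both design the weights and the visited states together. Here the patterns are random and the storage rule is fixed. Ordering has been treated as a Hamiltonian path problem in continual learning [14]. Our construction borrows the cell-by-cell strategy for Hamilton cycles in random geometric graphs of fixed dimension [15], and our empty-region condition resembles that of Gabriel graphs [16]. To our knowledge, the capacity of a self-timed memory under a free choice of order has not been studied before.

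## 2 Results

### 2.1 Replay in EDEN

Let $\xi^1,\dots,\xi^P$ be distinct points of $Q=\{\pm1\}^N$, with $P\ge3$ and indices modulo $P$. The feature neurons $v$, slow neurons $s$ and hidden activities $p$ of EDEN obey

$$
\mathcal T_f\dot v=\sum_\nu p_\nu\xi^\nu-v,\qquad \mathcal T_d\dot s=v-s,\qquad p_\nu\propto e^{\alpha_s\langle\xi^\nu,v\rangle+\alpha_c\langle\xi^{\nu-1},s\rangle},
$$

where $\sum_\nu p_\nu=1$. Put $d(x,u)=(N-\langle x,u\rangle)/2$, which is the Hamming distance on $Q$. With $r=\alpha_s/\alpha_c$ and $\beta=2\alpha_c$,

$$
p_\nu\propto e^{-\beta C_\nu},\qquad C_\nu=r\,d(\xi^\nu,v)+d(\xi^{\nu-1},s).
$$

We call $C_\nu$ the *cost* of hidden unit $\nu$, and $\ell_\mu=d(\xi^{\mu-1},\xi^\mu)$ the length of step $\mu$.

The network **replays** the cycle if, from the cue $(v,s)=(\xi^1,\xi^P)$, there are times $t_1<t_2<\cdots\to\infty$ such that for every $\mu\ge1$,

$$
\|v(t_\mu)-\xi^\mu\|_\infty\le N^{-2},\qquad p_\mu+p_{\mu+1}\ge1-N^{-2}\ \text{ on }[t_\mu,t_{\mu+1}].
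$$

Thus every bit of every memory is recalled in turn, and no other memory intrudes.

Throughout, $r\in[3/4,1)$ is fixed. This range includes the values $0.98$ and $0.999$ used in [1]. For a sufficiently large constant $A=A(r)$, we assume

$$
N\ge A,\qquad \alpha_c\ge A\ln N,\qquad \mathcal T_d/\mathcal T_f\ge A\ln N. \tag{1}
$$

### 2.2 A long step halts replay

The slow population can favor the next memory by at most the length of the previous step. The fast population opposes the move by $r$ times the length of the next step. Comparing the two gives an elementary obstruction (Appendix B). Let $H$ be the binary entropy in bits.

**Theorem 1.**

1. If $r\ell_{\mu+1}\ge\ell_\mu+1$ for some $\mu$, the cycle is not replayed.
2. Let $J=2-2H\big(r/(1+r)\big)$ and fix $\delta>0$. A uniformly random sequence of $P\ge2^{(J+\delta)N}$ distinct patterns is replayed with probability $o(1)$.

We have $2^J<1.021$ throughout our range, and $2^J<1.0002$ at $r=0.98$.

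Some sets cannot be replayed in any order. If all memories but one have diameter $D$, and the last is at distance at least $(D+1)/r$ from each of them, then the step into that memory always fails.

### 2.3 A geometric criterion for replay

Controlling step lengths is not enough. While the network is at $z=\xi^\mu$, any other stored step $x\to y$ that passes near $z$ competes for the hidden layer. Set

$$
\eta=\frac{1-r}{1000},\qquad \kappa=r-\frac1{20}.
$$

Call a cycle **admissible** if, for some $L$, all step lengths lie in $[(1-\eta)L,(1+\eta)L]$ and the following holds. For every $\mu$ and every $\nu\notin\{\mu,\mu+1\}$, writing $(x,y,z)=(\xi^{\nu-1},\xi^\nu,\xi^\mu)$, either

$$
r\big(d(y,z)-\ell_{\mu+1}\big)+\kappa\,d(x,z)\ge \frac{d(x,z)}{100}, \tag{a}
$$

or

$$
d(x,\xi^{\mu-1})\ge\max\Big\{\frac L3,\ \frac32\,d(y,z)\Big\}. \tag{b}
$$

Condition (a) makes the competing step more costly than the correct next step. Condition (b) allows it to end near $z$, provided that it starts far from the predecessor of $z$.

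**Theorem 2.** EDEN replays every admissible cycle.

The proof is in Appendices C and D. It replaces the Markovian approximation of [1] by an invariant: at each transition, every slow neuron agrees with the outgoing memory by at least $\kappa$.

In a cyclic Gray code all steps have length $1$, so (a) always holds. **EDEN therefore replays all $2^N$ patterns in Gray code order.**

### 2.4 Reordered EDEN has near-maximal capacity

**Theorem 3.** There is a constant $B=B(r)$ such that, uniformly over
$$3\le P\le 2^N/N^B,$$
a uniformly random $P$-element subset of $Q$ has an admissible cyclic order with probability $1-o(1)$. In that order, EDEN replays the entire set.

For example, a typical set of $\lfloor1.99^N\rfloor$ patterns is replayed in a suitable order, although by Theorem 1 almost none of its orders work.

The difficulty is that every pattern must be visited. Well above $2^{N/2}$ patterns, many pairs differ in only one bit, and the steps leaving such a pair must have tightly matched lengths and suitable directions. Our proof (Appendix E) sends a closed path of auxiliary *hubs* through the empty regions of the cube. Each hub collects memories from a Hamming sphere around it. Most pairs on such a sphere are almost equally far apart and have no memory between them, so the collected memories can be toured. Each memory with a close neighbor is inserted between two well-separated memories, using steps of one exact length. The hubs only determine the order and are not stored.

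## 3 Biological Relevance

In [1], the slow neurons are compared with ramping cells. Under that interpretation, Theorem 1 predicts that recall halts where the neural representation makes an unusually large jump relative to the preceding one. Theorems 2 and 3 suggest that representations which change at an even rate are much better suited to self-timed replay. Gradually drifting context is already central to models of episodic recall [17]. These are interpretations of the model, and we have not tested them against data.

## 4 Discussion

With the same memories, neurons and storage rule, changing only the order moves the capacity of EDEN from below $1.021^N$ to within a polynomial factor of $2^N$. The limit suggested in [1] is therefore attainable up to that factor, even when the whole trajectory must be correct, but only if the order is chosen.

**Limitations.** (1) Theorem 3 leaves open random sets with $2^N/N^B<P<2^N$. (2) We do not treat $r<3/4$, bounded gain or a bounded timescale ratio. (3) The constants are large, so the results are asymptotic. (4) The order is chosen with knowledge of the whole set, which does not help when a task prescribes the order. (5) As in [1], capacity is measured against feature neurons, with one hidden neuron per memory.

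## Appendix A: Methods

We measure time in units of $\mathcal T_d$ and put $\varepsilon=\mathcal T_f/\mathcal T_d$. The cube $[-1,1]^{2N}$ is invariant under the dynamics. Let $x\oplus x'$ be the set of coordinates where $x,x'\in Q$ differ. For every $s\in\mathbb R^N$,

$$
d(x,s)-d(x',s)=\sum_{i\in x\oplus x'}x'_is_i. \tag{2}
$$

We use three standard tools.

**Chernoff bounds.** A sum of independent variables in $[0,w]$ with mean at most $t/6$ reaches $t$ with probability at most $2^{-t/w}$. A sum of independent indicators with mean $m$ falls below $m/2$ with probability at most $e^{-m/8}$.

**Sampling without replacement.** Let $D$ be a uniformly random subset of fixed size and density $a$ in a ground set, and let $F$ be a fixed subset. For each $\tau>0$ there is $c_\tau>0$ such that

$$
\Pr\Big[\,\big||F\cap D|-a|F|\big|\ge\tau|F|\,\Big]\le2(a/e)^{c_\tau|F|}. \tag{3}
$$

Indeed, Hoeffding [18] bounds each nonempty tail by $\exp(-|F|\,\mathrm{KL}(a\pm\tau\|a))$, where KL is the Bernoulli relative entropy. Both divergences are at least $2\tau^2$. The upper one is also at least $\tau\ln(1/a)-\ln2$, and the lower tail is empty unless $a\ge\tau$.

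**Pósa's theorem [19].** In a graph with $m\ge3$ vertices and minimum degree at least $(m+f)/2$, every matching with $f$ edges lies on a Hamilton cycle.

## Appendix B: Stalling

*Proof of Theorem 1.* For part 1, suppose that the cycle is replayed. On $[t_\mu,t_{\mu+1}]$ put $f=d(\xi^\mu,v)$, so that $f(t_\mu)\le1/N$. While $f\le1/4$, equation (2) gives

$$
C_{\mu+1}-C_\mu\ge r(\ell_{\mu+1}-2f)-\ell_\mu\ge\tfrac12 .
$$

Hence $p_{\mu+1}\le e^{-\beta/2}\le N^{-2}$, and

$$
\varepsilon\dot f=\sum_\nu p_\nu\, d(\xi^\mu,\xi^\nu)-f\le 2/N-f.
$$

Thus $f\le2/N$ on the whole interval, contradicting $f(t_{\mu+1})\ge1-1/N$.

For part 2, we may assume $J+\delta<1/2$. The first $\lceil2^{(J+\delta)N}\rceil$ patterns can then be coupled to independent uniform patterns with probability $1-o(1)$. Put $a=r/(1+r)$. An independent triple has step lengths $\lfloor aN\rfloor-1$ and $\lceil(1-a)N\rceil$ with probability $2^{-JN-O(\log N)}$. These lengths satisfy the hypothesis of part 1. One of the disjoint consecutive triples has them with probability $1-o(1)$. ∎

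## Appendix C: The Slow Population at a Transition

Fix an admissible cycle and an index $\mu$. Write $z^-,z,z^+$ for $\xi^{\mu-1},\xi^\mu,\xi^{\mu+1}$, and put

$$
\rho=\frac{r\ell_{\mu+1}}{\ell_\mu}\in[r-2\eta,\,r+3\eta],\qquad G(s)=\sum_{i\in z^-\oplus z}z_is_i .
$$

By (2),

$$
g:=C_\mu-C_{\mu+1}=r\big(d(z,v)-d(z^+,v)\big)+G(s). \tag{4}
$$

**Lemma 1.** There is $\sigma=\sigma(r)\in(0,(1-r)/10]$ with the following property. Suppose $v\in[-1,1]^N$, $d(z,v)\le\sigma$, $|g|\le\sigma$ and

$$
s=(1-q)z+q\,s^-+e,
$$

where $q\in[0,1]$, $\|e\|_\infty\le\sigma$ and $\kappa\le z_i^-s_i^-\le1$ for all $i$. Then $q\le1/2$, $z_is_i\ge\kappa$ for all $i$, and

$$
C_\nu-\max(C_\mu,C_{\mu+1})\ge\eta\,d(\xi^{\nu-1},z)\qquad(\nu\ne\mu,\mu+1). \tag{5}
$$

*Proof.* Implied constants here are absolute. Let $\bar a\in[\kappa,1]$ be the average of $z^-_is^-_i$ over $z^-\oplus z$. Dividing (4) by $\ell_\mu$ gives

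$$
q(1+\bar a)=1-\rho+O(\sigma). \tag{6}
$$

For small $\sigma$ this implies $480\eta\le q\le1/2$. It also implies

$$
z_is_i\ge1-2q-\sigma\ge\kappa+\frac{2\rho-1-\kappa^2}{1+\kappa}-O(\sigma).
$$

We have $2r-1-\kappa^2\ge0.01$ on $[3/4,1)$, so the numerator is at least $0.009$. Hence $z_is_i\ge\kappa$.

Let $(x,y)=(\xi^{\nu-1},\xi^\nu)$, and note that $x\ne z,z^-$. If (a) holds, then (2) gives

$$
C_\nu-C_{\mu+1}\ge r\big(d(y,z)-\ell_{\mu+1}\big)-2\sigma+\kappa\,d(x,z)\ge \frac{d(x,z)}{100}-2\sigma .
$$

This proves (5) for small $\sigma$.

If (b) holds, put $m=d(x,z^-)$ and $j=d(y,z)$. By (2),

$$
C_\nu-C_\mu\ge rj-2\sigma+(1-q)\big(d(x,z)-\ell_\mu\big)+(q\kappa-\sigma)m .
$$

The triangle inequality gives $d(x,z)-\ell_\mu\ge-j-2\eta L$, and (6) gives $1-q-r\le q+3\eta+O(\sigma)$. Since $j\le2m/3$, $L\le3m$ and $\kappa\ge0.7$,

$$
C_\nu-C_\mu\ge q(\kappa m-j)-3\eta j-2\eta L-O(\sigma m)\ge\Big(\frac q{30}-8\eta-O(\sigma)\Big)m\ge7\eta m .
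$$

Finally, $d(x,z)\le m+\ell_\mu\le5m$ and $|g|\le\sigma$, so (5) follows. ∎

## Appendix D: Escape from a Memory

We prove Theorem 2. Put $\gamma=(1-r)\sigma/100\le\eta$ and $\varepsilon'=\varepsilon/(1-\varepsilon)$. By (1) we may assume

$$
e^{-\beta\gamma/4}\le N^{-3},\qquad 2^{-1/\varepsilon}\le N^{-3},\qquad \varepsilon'\le\sigma/8 .
$$

Define the margin of unit $\mu$ by

$$
\Gamma_\mu(v,s)=-\beta^{-1}\ln\sum_{\nu\ne\mu}e^{-\beta(C_\nu-C_\mu)} .
$$

It is concave and $2N$-Lipschitz in the sup norm, and $1-p_\mu\le e^{-\beta\Gamma_\mu}$. For $c\ge\gamma$ and $w\in Q$,

$$
\sum_{x\in Q\setminus\{w\}}e^{-\beta c\,d(x,w)}=(1+e^{-\beta c})^N-1\le2Ne^{-\beta\gamma}. \tag{7}
$$

Also $(2N+1)e^{-\beta\gamma}\le e^{-\beta\gamma/2}$.

Say that a state *enters* $\mu$ if $\Gamma_\mu\ge\gamma/2$ and $z^-_is_i\ge\kappa$ for all $i$. The cue enters $1$, by (2) and (7). We show that a state entering $\mu$ recalls $\xi^\mu$ and then enters $\mu+1$.

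### D.1 Recall

Let $(v_0,s^-)$ enter $\mu$ at time $0$, and put $\tilde s=s^-+\varepsilon'(v_0-z)$. With $p_\mu$ frozen at $1$, the trajectory would be $\Phi(e^{-t/\varepsilon},e^{-t})$, where $\Phi$ is the affine map

$$
\Phi(X,Y)=\big(z+X(v_0-z),\ \ z+Y(\tilde s-z)-\varepsilon'X(v_0-z)\big).
$$

We bound $\Gamma_\mu\circ\Phi$ at three points.

- At $(1,1)$, it is at least $\gamma/2$ by assumption.
- At $(0,1)$, equation (2) gives $C_\nu-C_\mu\ge d(\xi^{\nu-1},z^-)/2$ for all $\nu\ne\mu$. So it is at least $\gamma/2$ by (7).
- We have $g(\Phi(0,1))\le-1/2$ and $g(\Phi(0,0))=(1-\rho)\ell_\mu>0$. Choose $q\in(0,1)$ with $g(\Phi(0,q))=-\gamma$. Lemma 1 applies at $\Phi(0,q)$, so $q\le1/2$. By (5) and (7), the margin there is at least $\gamma/2$.

By concavity, $\Gamma_\mu\circ\Phi\ge\gamma/2$ on the triangle with these vertices.

Set $t_\mu=\ln(1/q)\ge\ln2$. For $0\le t\le t_\mu$, the pair $(X,Y)=(e^{-t/\varepsilon},e^{-t})$ satisfies $X=Y^{1/\varepsilon}$. Convexity of this function gives

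$$
X\le\frac{Y-q}{1-q}+q^{1/\varepsilon}\le\frac{Y-q}{1-q}+N^{-3}.
$$

The frozen trajectory is therefore within $2N^{-3}$ of the image of the triangle, in the sup norm.

As long as the true trajectory has $\Gamma_\mu\ge\gamma/4$, we have $1-p_\mu\le N^{-3}$. Variation of constants then keeps it within $2N^{-3}$ of the frozen trajectory. Consequently $\Gamma_\mu\ge\gamma/2-8N^{-2}>\gamma/4$, and by continuity these bounds hold up to time $t_\mu$. At that time the state is within $4N^{-3}$ of $\Phi(0,q)$. In particular,

$$
\|v(t_\mu)-z\|_\infty\le4N^{-3},\qquad g(t_\mu)=-\gamma+O(N^{-2}).
$$

### D.2 Transition

Let $t'$ be the first time after $t_\mu$ at which $g=\gamma$, $g=-\sigma$, $d(z,v)=\sigma$ or $t=t_\mu+\sigma/4$. On $[t_\mu,t']$ each coordinate of $s$ moves by at most $\sigma/2$, so Lemma 1 applies with the same $q$ and $s^-$. By (5) and (7), the units other than $\mu,\mu+1$ have total activity at most $N^{-3}$.

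Thus $v$ stays within $4N^{-3}$ of the segment $[z,z^+]$, and (4) becomes

$$
g=G-r\ell_{\mu+1}+2r\,d(z,v)+O(N^{-2}). \tag{8}
$$

Since $g\le\gamma$, we have $G\le r\ell_{\mu+1}+\gamma+O(N^{-2})$. Therefore

$$
\dot G\ge\ell_\mu-2d(z,v)-G\ge(1-\rho)\ell_\mu-2\sigma-\gamma-O(N^{-2})\ge\frac{1-r}2 .
$$

Substituting in (8),

$$
\gamma\ge g(t)\ge-\gamma+\frac{1-r}2(t-t_\mu)+2r\,d(z,v(t))-O(N^{-2}).
$$

It follows that $t-t_\mu\le\sigma/20$, $d(z,v)\le2\gamma$ and $g\ge-2\gamma$. This excludes the last three stopping conditions, so $g(t')=\gamma$.

By Lemma 1 and (7), the state at $t'$ has $z_is_i\ge\kappa$ and $\Gamma_{\mu+1}\ge\gamma/2$, so it enters $\mu+1$. Induction proves Theorem 2. ∎

## Appendix E: Capacity

We prove Theorem 3. If $P<N^{16}$, then with probability $1-o(1)$ all pairwise distances lie in $(1\pm\eta)N/2$. Every order then satisfies (a), with $L=N/2$. From now on, $P\ge N^{16}$.

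### E.1 Hamming spheres

Put $\theta=P/2^N\le N^{-B}$. Let $k\le N/2$ be the least integer with $\theta\binom Nk\ge N^{14}$, and set

$$
V=\binom Nk,\qquad n=\theta V,\qquad \lambda=k/N,\qquad R=0.9k,\qquad \Delta=nN^{-12}.
$$

Then $N^{14}\le n<N^{15}$, $V\ge N^B$ and $k\ge B$. Let $\Sigma(u)$ be the sphere of radius $k$ around $u$, and $\mathcal B(u)$ the closed ball of radius $R$. Write $|\mathcal B|$ for the size of this ball.

For fixed $x\in\Sigma(u)$ and uniform $y\in\Sigma(u)$, the distance $d(x,y)$ equals $2k-2X$, where $X$ is hypergeometric with mean $k\lambda$. Let $L$ be the distance corresponding to the mode $X=\lfloor(k+1)^2/(N+2)\rfloor$. Then

$$
\Pr[d(x,y)=L]\ge1/N,\qquad |L-2k(1-\lambda)|\le2,\qquad R<L\le2k.
$$

A pair is *regular* if its distance lies in $[(1-\eta)L,(1+\eta)L]$. Define

$$
b(x,y;z)=\#\{i:x_i=y_i\ne z_i\}=\tfrac12\big(d(x,z)+d(y,z)-d(x,y)\big).
$$

Say that $z$ *obstructs* the pair $x,y$ if $b(x,y;z)<L/18$.

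**Lemma 2.** There is $c=c(r)>0$ such that the following hold for all sufficiently large $B$.

1. $|\mathcal B|\le V^{0.995}$.
2. At most $V^{0.9}$ points obstruct a given regular pair.
3. Let $|d(x,u)-k|\le1$ and let $y$ be uniform on $\Sigma(u)$. Then $x,y$ is irregular with probability at most $V^{-c}$.
4. In the same setting, a given $z\notin\mathcal B(x)\cup\mathcal B(u)$ obstructs $x,y$ with probability at most $V^{-c}$.

*Proof.* The function $tH'(t)/H(t)=1+\log_2(1-t)/H(t)$ is decreasing, because $-\log_2(1-t)$ is convex, $H$ is concave, and both vanish at $0$. Hence $H(a\lambda)/H(\lambda)$ increases with $\lambda$ for $0<a<1$. In particular, $H(a\lambda)\le H(a/2)H(\lambda)$. A ball of radius $ak$ therefore has size at most

$$
2^{NH(a\lambda)}\le\big((N+1)V\big)^{H(a/2)}.
$$

Part 1 follows from $H(0.45)<0.993$.

An obstructing point is arbitrary on $x\oplus y$ and differs from $x$ in at most $k/9$ other coordinates. Since $H(\lambda)\ge4\lambda(1-\lambda)$, we have $L\le NH(\lambda)/2+2$. Together with $H(1/18)<0.31$, this bounds the number of obstructing points by $8((N+1)V)^{0.82}$. Part 2 follows.

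For part 3, replace $x$ by a point of $\Sigma(u)$ within distance $1$. Irregularity then forces $|X-k\lambda|\ge\eta k/4$. Apply (3) and the bound $V\le(e/\lambda)^k$.

For part 4, the set $F=\{i:x_i=u_i\ne z_i\}$ has size at least $(2R-k-1)/2\ge0.39k$. Every coordinate of $F$ outside $y\oplus u$ contributes to $b(x,y;z)$. Obstruction thus forces $y\oplus u$ to contain at least $0.7|F|$ elements of $F$. Since $\lambda\le1/2$, (3) applies again. ∎

Fix $B$ so large that $V^{-c}\le N^{-30}$ and

$$
|\mathcal B|/V,\quad \theta|\mathcal B|,\quad \theta V^{0.9}\ \le\ V^{-0.004}\le N^{-30}. \tag{9}
$$

### E.2 The random set

Let $S$ contain each point of $Q$ independently with probability $\theta$. The most likely value of $|S|$ is $P$, so $\Pr[|S|=P]\ge(2^N+1)^{-1}$. It suffices to find an admissible order except with probability $O(2^{-3N})$.

The next lemma uses the standard device of decoupling by a random split.

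**Lemma 3.** Let $Y\subseteq\Sigma(u)$, and fix sets $W(y)\subseteq Q\setminus\{y\}$ for $y\in Y$. Suppose that $\theta|W(y)|\le N^{-30}$ and that each point lies in at most $N^{-30}V$ of these sets. Except with probability $e^{-\Omega(N^2)}$, at most $\Delta$ points $y\in S\cap Y$ have $W(y)\cap S\ne\emptyset$.

*Proof.* Split $S$ into $S_1,S_2$ by fair coins, and let $Y'=\{y\in Y:W(y)\cap S_2\ne\emptyset\}$. Then

$$
|Y'|\le\sum_{z\in S_2}\#\{y:z\in W(y)\}.
$$

Each term, and also the mean of the sum, is at most $N^{-30}V$. So $|Y'|\le N^{-28}V$ except with probability $2^{-N^2}$. Given $S_2$, points belong to $S_1$ independently with probability at most $\theta$. Hence $|S_1\cap Y'|<\Delta/8$ except with further probability $2^{-\Delta/8}\le2^{-N^2/8}$.

Now fix a set $S$ with $f>\Delta$ points of the stated kind, and choose a witness in $W(y)\cap S$ for each. The number having $y\in S_1$ and their witness in $S_2$ has mean $f/4$ and is at most $f$. It is therefore at least $f/8$ with probability at least $1/7$. Thus the failure probability for $S$ is at most seven times the bound just obtained. ∎

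We need the following terms.

- A memory $x\in S$ is *crowded* if $\mathcal B(x)$ contains another memory.
- A point $u\in Q$ is *clear* if $\mathcal B(u)$ contains no memory.
- The *route* from $u$ to $w$ consists of the points $u^{(0)},\dots,u^{(N)}$, where $u^{(i)}$ takes its first $i$ coordinates from $w$ and the rest from $u$.
- A point $u$ is *connectable* if its route to $w$ is entirely clear for at least two thirds of all $w\in Q$.
- A point $y\in\Sigma(u)$ is *bad for* $(x,u)$ if $x,y$ is irregular, or is obstructed by a memory $z\ne y$ outside $\mathcal B(x)\cup\mathcal B(u)$.
- A point $y$ is *free for* $x$ if $d(x,y)=L$ and $b(x,y;z)\ge d(x,z)/5$ for every memory $z\in\mathcal B(x)$.

**Lemma 4.** Except with probability $O(2^{-3N})$, the following hold for all $x,u\in Q$.

1. $\Sigma(u)$ contains at least $n/2$ memories, and at most $\Delta$ of its memories are crowded.
2. If $|d(x,u)-k|\le1$, at most $2\Delta$ memories in $\Sigma(u)$ are bad for $(x,u)$.
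3. All but a fraction $N^{-3}$ of $\Sigma(x)$ is connectable.
4. For at least a fraction $N^{-2}$ of the points $u'\in\Sigma(x)$, the sphere $\Sigma(u')$ contains at least $n/(2N^2)$ memories that are free for $x$.

*Proof.* We bound each failure probability by $O(2^{-4N})$ or $e^{-\Omega(N^2)}$, and then take union bounds.

*Part 1.* Use Chernoff's bound, and Lemma 3 with $W(y)=\mathcal B(y)\setminus\{y\}$.

*Part 2.* By Lemma 2 and Chernoff's bound, at most $\Delta$ memories in $\Sigma(u)$ form an irregular pair with $x$. For the regular $y$, apply Lemma 3 with $W(y)$ the set of obstructing points outside $\mathcal B(x)\cup\mathcal B(u)\cup\{y\}$. Its hypotheses follow from Lemma 2 and (9).

*Part 3.* Take $u$ uniform on $\Sigma(x)$ and $w$ uniform on $Q$. Each value of $u^{(i)}$ has probability at most $2^{-i}\cdot2^i/V=1/V$. The probability that $u^{(i)}$ is not clear is at most

$$
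\sum_{z\in S}\Pr[u^{(i)}\in\mathcal B(z)].
$$

By (9), each term and the mean of this sum are at most $N^{-30}$. So the sum is at most $N^{-28}$, except with probability $2^{-N^2}$. Markov's inequality bounds the fraction that is not connectable by $3(N+1)N^{-28}$.

*Part 4.* Reveal $S\cap\mathcal B(x)$. By (9), it has at most $K=\lceil1000N/\log_2V\rceil$ points, except with probability $(\theta|\mathcal B|)^K\le2^{-4N}$. Since $V\ge\max(2^k,N^B)$, we have $K\le1001/\lambda$ and $K=o(N)$.

Let $y$ be obtained from $x$ by flipping a uniformly random $L$-set $D$. Then $b(x,y;z)=|(x\oplus z)\setminus D|$. For a constant $K_0$, let $Z$ be the union of the sets $x\oplus z$ over revealed memories with $d(x,z)\le K_0$. We have $|Z|\le KK_0=o(N)$, so

$$
a:=\frac{L}{N-|Z|}\le\min(0.6,\,3\lambda).
$$

Consequently,

$$
\Pr[D\cap Z=\emptyset]\ge(1-a)^{|Z|}\ge e^{-2a|Z|}\ge e^{-6006K_0}.
$$

Condition on this event. A revealed memory can now violate freeness only if $d(x,z)>K_0$ and $D$ contains more than four fifths of $x\oplus z$. Replacing the coordinates of $x\oplus z$ that lie in $Z$ by new coordinates outside $Z$ can only increase this probability. By (3), the probability of any violation is at most

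$$
2K(a/e)^{c_{0.2}K_0}\le\frac{2002}{\lambda}\cdot\frac{3\lambda}{e}\cdot(0.6/e)^{c_{0.2}K_0-1}.
$$

This is at most $1/2$ for a large absolute constant $K_0$. Thus a fraction at least $c_0>0$ of the points at distance $L$ from $x$ are free, where $c_0$ is absolute.

Now choose $u'$ uniformly on $\Sigma(x)$, and then $y$ uniformly on $\Sigma(u')$. Conditional on $d(x,y)=L$, the point $y$ is uniform at that distance. So it is free with probability at least $c_0/N\ge2N^{-2}$. For at least a fraction $N^{-2}$ of the $u'$, the sphere $\Sigma(u')$ therefore has at least $VN^{-2}$ free points. These lie outside the revealed ball because $L>R$, and Chernoff's bound finishes the proof. ∎

Fix a set $S$ satisfying Lemma 4. For $x\in S$, let $U(x)\subseteq\Sigma(x)$ consist of the connectable points with the property in part 4. Then $|U(x)|\ge V/(2N^2)$.

### E.3 A closed path of hubs

**Lemma 5.** There is a cyclic list $u_1,\dots,u_M$ of clear points, possibly with repetitions, such that $2\le M\le2^{O(N)}$ and:

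1. consecutive points are at distance at most $1$;
2. the list meets $U(x)$ for every $x\in S$;
3. for every $x\in S$, at most $N^7$ indices $j$ have $u_j\in\Sigma(x)$.

*Proof.* Sample $M_0=\lceil N^52^N/V\rceil$ independent uniform points, and put $\Lambda=M_0V/2^N\in[N^5,2N^5]$. The sample misses a given $U(x)$ with probability at most $e^{-N^3/2}$.

Let $\varphi_{x,i}(u)$ be the fraction of $w\in Q$ for which the $i$th point of the route from $u$ to $w$ lies in $\Sigma(x)$. Its average over $u$ is $V/2^N$. By Chernoff's bound, its sum over the sample is at most $6\Lambda$, except with probability $2^{-6\Lambda}$. Fix a sample that meets every $U(x)$ and satisfies all these bounds.

List its connectable points cyclically as $a_1,a_2,\dots$. For each $j$, at least a third of all $w$ have clear routes from both $a_j$ and $a_{j+1}$. Choose such a point $w_j$ uniformly, independently for each $j$. Follow the route from $a_j$ to $w_j$, and then the reversed route to $a_{j+1}$. The resulting list has properties 1 and 2.

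Fix $x$, $i$ and one of the two directions. The number of routes whose $i$th point lies in $\Sigma(x)$ is a sum of independent indicators with mean at most $18\Lambda$. It is at most $108\Lambda$, except with probability $2^{-108\Lambda}$. Some choice of the $w_j$ therefore satisfies all these bounds. Property 3 follows from $216(N+1)\Lambda\le N^7$. ∎

### E.4 Assembling the cycle

Each uncrowded memory $x$ independently chooses a uniform index among those with $u_j\in\Sigma(x)$. Let $I_j$ be the set of memories choosing $j$.

For each crowded memory $x$, fix an index $j(x)$ with $u_{j(x)}\in U(x)$. A *partner* of $x$ is a member of $I_{j(x)}$ that is free for $x$ and not bad for $(x,u_{j(x)})$.

By Lemma 4, each $I_j$ has at least $n/3$ potential members. Each crowded memory has at least $n/(2N^2)-3\Delta\ge n/(3N^2)$ potential partners. Each of these makes the required choice with probability at least $N^{-7}$. By Chernoff's bound, we can fix the choices so that

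$$
|I_j|\ge nN^{-8}=N^4\Delta\quad\text{for every }j,
$$

and every crowded memory has at least $nN^{-10}=N^2\Delta$ partners.

Call two uncrowded memories *compatible* if they form a regular pair that no other memory obstructs. Let $x\in I_j$ and $j'\in\{j,j+1\}$. Then $|d(x,u_{j'})-k|\le1$, and no memory other than $x$ lies in $\mathcal B(x)\cup\mathcal B(u_{j'})$. By part 2 of Lemma 4, $x$ is compatible with all but at most $2\Delta$ members of $I_{j'}$.

We can therefore greedily choose distinct entries and exits $e_j,o_j\in I_j$ such that $o_j$ is compatible with $e_{j+1}$. At most $\Delta$ crowded memories have $j(x)=j$. Greedily give each of them two partners, all distinct and different from $e_j,o_j$.

Take the compatibility graph on $I_j$. Add the edge $e_jo_j$ and an edge joining each chosen pair of partners. These edges form a matching of size at most $\Delta+1$, and the graph has minimum degree at least $|I_j|-2\Delta-1$. By Pósa's theorem, a Hamilton cycle contains the matching.

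Delete $e_jo_j$ from this cycle, and insert each crowded memory between its two partners. Concatenate the resulting paths using the steps $o_j\to e_{j+1}$. We obtain a cyclic order of all of $S$. Each step joins either two compatible memories, or a crowded memory and one of its partners.

### E.5 The cycle is admissible

Every step is regular, and every step touching a crowded memory has length exactly $L$. Fix a step $x\to y$ and a memory $z=\xi^\mu\notin\{x,y\}$. Put

$$
\ell=d(x,y),\qquad t=d(x,z),\qquad b=b(x,y;z).
$$

We have $d(y,z)=\ell-t+2b$, $r-\kappa=1/20$ and $r\ge3/4$. Hence (a) follows from

$$
1.5\,b-0.06\,t\ge|\ell-\ell_{\mu+1}|. \tag{10}
$$

Suppose first that $z$ does not obstruct the step. Then $b\ge L/18$, and since $t\le\ell+b$,

$$
1.5\,b-0.06\,t\ge0.08L-0.06(1+\eta)L\ge2\eta L .
$$

This proves (10).

Suppose instead that $z$ obstructs the step. Then one endpoint $w$ is crowded and the other is its partner. The partner is not bad for $(w,u_{j(w)})$, and the hub $u_{j(w)}$ is clear, so $z\in\mathcal B(w)$. Thus $z$ is also crowded, and $\ell=\ell_{\mu+1}=L$. Freeness gives $b\ge d(w,z)/5$.

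If $w=x$, then $b\ge t/5$, which proves (10).

If $w=y$, then

$$
d(y,z)\le5b<\frac{5L}{18}\le\frac{2R}3 .
$$

The partner $x$ is uncrowded, and $x\ne\xi^{\mu-1}$ because $y\ne z$. Hence $d(x,\xi^{\mu-1})>R\ge L/3$, and (b) holds.

The order is therefore admissible, and by Theorem 2 EDEN replays it. This proves Theorem 3. ∎
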